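# A Flow–Cut Law for the Minimax Loss of Distributed Network Utility Maximization over Markov Fading Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*—Distributed algorithms for network utility maximization (NUM) act on channel information that ages while it crosses the network. In this paper, we determine, network by network, the smallest worst-case loss that any such algorithm can achieve. The model has bounded local utilities and decisions, a price on violations of linear link constraints, and independent finite state Markov channels with prescribed bounds on their switching probabilities. The signaling delays may form any metric, while problem dimension, message length and computation are unrestricted. For concave problems, the minimax loss is given by a maximum multicommodity flow, in which every node ships the news of its recent channel switches to nodes that cannot yet have heard it. Without concavity, it is given by the corresponding minimum cut. Both formulas are tight up to factors that depend only on the largest degree of a fading node, and both converses hold for two-state channels. The flow bound is attained by a primal-dual algorithm whose link parameters are the dual variables of the flow. As a consequence, on bounded-degree networks with hop-by-hop signaling, the per-node loss for concave problems vanishes uniformly in the network size as the fading slows down. For general problems, it does so on a family of such networks if and only if the family is hyperfinite.**

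## I. Introduction

Network utility maximization (NUM) is a standard framework for flow control, power allocation and scheduling [1], [2]. Its distributed solutions exchange messages between neighbors, and their optimality is usually proved for *quasi-static* channels. Chen, Lau and Cheng [3] dropped this assumption. Under a contraction hypothesis, they bounded the tracking error of a scaled primal-dual iteration over finite state Markov channels (FSMC) by $\mathcal O(\overline T/\overline N)$. Here $\overline T$ is the update interval and $\overline N$ is the mean sojourn time of the global channel state. They also proposed block diagonal scaling over groups of nodes.

This bound concerns one family of iterations. Moreover, in a large network some channel switches in almost every slot, so $\overline N$ is close to one however slowly each link fades. The questions raised in [3] therefore lead to three more basic ones.

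- **Which part of the penalty is unavoidable?** Some of the loss is caused by a slow iteration, and some by the fact that distant channel state information (CSI) is always old. Separating the two requires a converse for all algorithms.
- **How does the tradeoff depend on the network?** A designer works with a given topology, given signaling delays and given fading rates. A worst-case bound over networks does not describe that system.
- **Which algorithm is optimal?** One may iterate over the whole network, split it into independent groups, or combine the two. The right choice, and the role that concavity plays in it, are unclear.

Upper bounds on tracking errors are known for interference games [4], multiple-access channels [5] and prediction-correction methods [6]. In [7], the authors prove matching bounds for centralized first-order tracking of strongly convex objectives. The limitation there is the number of gradient calls. The lower bounds in [8]–[10] concern static problems, and they are stated in terms of parameters such as the diameter or for worst-case graphs. Ying and Shakkottai [11] characterize throughput regions under delayed CSI through an optimization over scheduling policies. Optimality on every individual topology has been studied for static tasks such as minimum spanning tree [12]. We know of no earlier formula for the loss that fading causes to distributed NUM on a given network.

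In this paper, we derive such a formula. The topology, the delays and the switching probabilities define a multicommodity flow problem with value $\Phi$, and an associated cut problem with value $\Psi$. For normalized problems of arbitrary dimension, with priced constraint violations and unrestricted messages, we prove that

$$\text{minimax loss with concavity}=\Theta(\Phi),\qquad \text{minimax loss without concavity}=\Theta(\Psi).$$

The hidden constants depend only on the largest degree of a fading node. Up to these constants, the benefit of concavity is therefore a flow–cut gap. It is bounded on planar networks, and unbounded on expanders.

Several ingredients come from earlier work. Our iteration is Peaceman–Rachford splitting [13] in the scattering variables that were used in [14] to tolerate delays. Convergence rates governed by an average of heterogeneous update intervals appear in [15]. Here the lags are artificial, and we optimize them to control how far each piece of CSI must travel. The converses use parity polytopes as in [16], the rounding of [17], and the branching idea behind important separators [18], [19]. Cutting a hyperfinite graph into small pieces is a known basis for local algorithms [20].

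Section II sets up the model. Section III defines the flow and the cut and states the main theorems. Section IV gives the algorithms that attain them. Section V evaluates the formulas on specific networks, and Section VI concludes. The longer proofs are in the appendices.

*Notations*: Boldface letters are vectors and matrices, $\|\cdot\|$ is the Euclidean norm, and $[a]^+=\max\{a,0\}$. For a set $A$ of nodes, $\partial A$ is the set of links with exactly one end in $A$. Given link lengths $\boldsymbol\ell$, the shortest-path distance is $\operatorname{dist}_{\boldsymbol\ell}$. The distance to the empty set is infinite.

## II. System Model

This section describes the optimization problem, the channels, and the information available to the nodes.

### A. Network Utility Maximization with Link Constraints

The network is a connected graph $\mathcal G=(\mathcal K,\mathcal E)$ with $K\ge2$ nodes and $L$ links. Node $k$ has a local channel state $h_k$. It chooses a vector $\mathbf x_k\in\mathcal X_k(h_k)$ and earns the utility $f_k(\mathbf x_k;h_k)$.

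The two ends of a link $e$ must agree on certain quantities, such as the commodity rates on the link. Node $k$'s version of these quantities is $\mathbf B_{k,e}\mathbf x_k$, for a fixed matrix $\mathbf B_{k,e}$. We give the two ends opposite signs $\sigma_{k,e}=\pm1$, so that the link constraint reads

$$\mathbf g_e(\mathbf x)\triangleq\sum_{k\in e}\sigma_{k,e}\mathbf B_{k,e}\mathbf x_k=\mathbf 0 .$$

With old CSI these constraints may fail, an event called *constraint outage* in [3]. We charge a unit price for violations.

*Problem 1 (Net Utility Maximization):* Given the global CSI $\mathbf h=(h_k)$, maximize

$$F(\mathbf x;\mathbf h)=\sum_{k\in\mathcal K}f_k(\mathbf x_k;h_k)-\sum_{e\in\mathcal E}\|\mathbf g_e(\mathbf x)\| \tag{1}$$

subject to $\mathbf x_k\in\mathcal X_k(h_k)$ for all $k$. The optimal value is denoted by $F^*(\mathbf h)$.

We always assume (A1) below. We call the problem *concave* if (A2) also holds.

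- (A1) Each $\mathcal X_k(h_k)$ is a nonempty compact set of arbitrary finite dimension. On this set, $f_k(\cdot;h_k)$ is continuous with values in $[0,1]$, and $\|\mathbf B_{k,e}\mathbf x_k\|\le1$ for all $e\ni k$.
- (A2) Each $\mathcal X_k(h_k)$ is convex and each $f_k(\cdot;h_k)$ is concave.

Assumption (A1) fixes the units. If the utilities lie in $[0,U]$, the exchanged vectors have norm at most $Z$, and the price is $p$, then dividing the objective by $\max\{U,pZ\}$ gives (A1). If the link constraints have Lagrange multipliers whose norms do not exceed the price, then $F^*$ is the usual constrained optimum.

### B. Channel Model and Signaling Delays

Each node has a *switching rate* $\rho_k\in[0,1/2]$. Information needs $d(u,v)$ time-slots to travel from node $u$ to node $v$. We assume the following throughout.

- (A3) The processes $\{h_k(t)\}_{t\in\mathbb Z}$ are independent stationary finite state Markov chains, and $\Pr\{h_k(t+1)\ne h_k(t)\}\le\rho_k$.
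- (A4) The delays are nonnegative integers. They are symmetric, satisfy the triangle inequality, and have $d(k,k)=0$.

The delays need not be related to $\mathcal G$, so a separate control network is allowed. We write $D=\max_{u,v}d(u,v)$. We let $\Delta\ge1$ be an upper bound on the degree of every node with $\rho_k>0$. Nodes that do not fade may have any degree.

A *symmetric two-state channel* has $h_k(t)\in\{0,1\}$ and flips with probability $\rho_k$ in each slot. Our converses use only these channels. They thus also cover the cyclic FSMC of [3] with an even number of states, because the parity of its state flips independently of the past.

### C. Example: Flow Control and Power Allocation

Consider the joint flow control and multicarrier power allocation problem of [3], with bounded rates and utilities $\log(1+r)$. Let $\mathbf x_k$ contain the rates of the commodities that visit node $k$, its transmit powers, and copies of the powers on its incoming links. Let $h_k$ collect the gains of the incoming links.

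The power budget and the multiple-access capacity region then form a convex set $\mathcal X_k(h_k)$. Flow balance and agreement on the powers are link constraints. After normalization, this is a concave instance of *Problem 1*.

### D. Distributed Algorithms and the Minimax Loss

*Definition 1 (Distributed Algorithm):* In time-slot $t$, node $k$ chooses $\mathbf x_k(t)\in\mathcal X_k(h_k(t))$ as a function of its information $\mathcal I_k(t)$. This information consists of the states

$$\{h_u(s):u\in\mathcal K,\ s\le t-d(u,k)\}$$

and of a common random seed that is independent of the channels. The function may depend on the full description of the network, the problem and the channel laws.

Every message passing scheme that respects the delays is of this form, whatever its memory, scaling matrices or predictors.

*Definition 2 (Minimax Loss):* The loss in time-slot $t$ is $\mathbb E[F^*(\mathbf h(t))-F(\mathbf x(t);\mathbf h(t))]$. The loss of an algorithm is the upper limit of the time averages of this quantity. For fixed $(\mathcal G,d,\boldsymbol\rho)$, let

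$$\Lambda_{\rm gen}=\sup_{\text{problems and channels}}\ \inf_{\text{algorithms}}\ \text{loss}, \tag{2}$$

where the supremum is subject to (A1) and (A3). Define $\Lambda_{\rm con}$ in the same way, with (A2) added.

## III. Flow–Cut Modeling and Minimax Loss Analysis

In this section, we attach a flow problem to $(\mathcal G,d,\boldsymbol\rho)$ and express both minimax losses through it.

### A. The Flow and the Cut of a Fading Network

Suppose that the channel of node $u$ switched $r$ slots ago. This has probability at most $\rho_u$, and the nodes that cannot yet know it form the set

$$\mathcal Y_{u,r}=\{v:d(u,v)>r\},\qquad r=0,1,\dots,D-1 .$$

*Definition 3 (Fading Flow):* For every pair $(u,r)$, introduce a commodity that may ship at most $\rho_u$ units from $u$ to $\mathcal Y_{u,r}$. All commodities share the links of $\mathcal G$, and each link has capacity one. The *fading flow* $\Phi$ is the largest total amount that can be shipped.

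Commodities with the same source and destination set can be merged, so $\Phi$ is the value of a linear program of polynomial size. Its dual assigns a length $\ell_e$ to each link:

$$\Phi=\min_{\boldsymbol\ell\succeq\mathbf 0}J(\boldsymbol\ell),\qquad J(\boldsymbol\ell)=\sum_e\ell_e+\sum_u\rho_u\sum_{r=0}^{D-1}\big[1-\operatorname{dist}_{\boldsymbol\ell}(u,\mathcal Y_{u,r})\big]^+ . \tag{3}$$

*Definition 4 (Fading Cut):* The *fading cut* $\Psi$ is the minimum of $J$ over lengths in $\{0,1\}$. Equivalently,

$$\Psi=\min_{\mathcal C\subseteq\mathcal E}\Big\{|\mathcal C|+\sum_u\rho_u\operatorname{ecc}_{\mathcal C}(u)\Big\}, \tag{4}$$

where $\operatorname{ecc}_{\mathcal C}(u)$ is the largest $d(u,v)$ over the nodes $v$ in the component of $u$ in $\mathcal G-\mathcal C$.

### B. Minimax Loss for Concave Problems

*Theorem 1 (Flow Law):* In the model of Section II, every triple $(\mathcal G,d,\boldsymbol\rho)$ satisfies

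$$\frac{\Phi}{140\Delta}\le\Lambda_{\rm con}\le(4+8\Delta)\,\Phi . \tag{5}$$

The lower bound holds in every time-slot for a single problem with symmetric two-state channels, polyhedral local constraints and $\mathcal O(\log K)$ scalar constraints per link.

*Proof:* Appendix A proves the lower bound. The upper bound follows from *Theorem 3* by letting $S\to\infty$. ■

*Remark 1 (Why a Flow Appears):* Suppose that a recent switch changes the correct rate along a path whose far end has not heard of it. Then some link of the path is out of balance. A single channel causes this only rarely, so reserving a path for it would waste capacity. The converse lets many channels share one unit of capacity by making the correct rate depend on their parity.

*Remark 2 (Outage versus Throughput):* The hard problem has zero utilities, and the proof bounds a weighted sum of scalar disagreements $|z-z'|$ with $z,z'\in[0,1]$. This sum can also be read as lost throughput. Represent $z$ by two commodities with rates $z$ and $1-z$, and let each link carry the smaller of the rates scheduled by its two ends. The carried traffic is then $1-|z-z'|$.

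### C. Minimax Loss for General Problems

Discrete scheduling and channel assignment violate (A2). For the general class, the fractional lengths in (3) must be replaced by an actual cut.

*Theorem 2 (Cut Law):* In the model of Section II, every triple $(\mathcal G,d,\boldsymbol\rho)$ satisfies

$$\frac{\Psi}{3000\Delta}\le\Lambda_{\rm gen}\le(2+4\Delta)\,\Psi . \tag{6}$$

The lower bound holds in every time-slot for a single problem with symmetric two-state channels and finite decision sets, whose size is exponential in $K$.

*Proof:* Appendix B proves the lower bound, and *Theorem 3* gives the upper bound. ■

*Remark 3 (Adaptive Grouping Gains Only a Constant):* The minimum in (4) is over fixed partitions. An algorithm could instead move the group boundaries in every slot to avoid recent switches, or join a distant node that happened to guess correctly. *Theorem 2* shows that such methods improve the worst-case loss by at most a factor $\mathcal O(\Delta^2)$. Controlling this adaptivity is the main difficulty of the proof.

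## IV. Order-Optimal Algorithms and Link Length Optimization

We now turn the dual solution of the flow problem into an algorithm. The lengths take over the design role that the block scaling has in [3]. They tie some nodes closely together and weaken the dependence between others.

### A. Primal-Dual Iteration with Link Lags

Fix a CSI vector $\mathbf h$, a number of steps $S$, and an integer lag $n_e\ge1$ for every link. Set $\mathbf a_{k,e}(s)=\mathbf 0$ for $s\le n_e$. For $s=1,\dots,S$, compute

$$\begin{aligned}
\mathbf x_k[s]&\in\arg\max_{\mathbf x_k\in\mathcal X_k(h_k)}\Big\{f_k(\mathbf x_k;h_k)-\tfrac12\sum_{e\ni k}\|\mathbf B_{k,e}\mathbf x_k-\mathbf a_{k,e}(s)\|^2\Big\},\\
\mathbf b_{k,e}(s)&=2\mathbf B_{k,e}\mathbf x_k[s]-\mathbf a_{k,e}(s),\\
\boldsymbol\lambda_e(s)&=\Pi\Big(\tfrac12\sum_{k\in e}\sigma_{k,e}\mathbf b_{k,e}(s)\Big),\\
\mathbf a_{k,e}(s+n_e)&=\mathbf b_{k,e}(s)-2\sigma_{k,e}\boldsymbol\lambda_e(s).
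\end{aligned} \tag{7}$$

Here $\Pi$ is the projection onto the unit ball, and each node breaks ties by a fixed local rule. The output is $\bar{\mathbf x}(\mathbf h)=S^{-1}\sum_s\mathbf x[s]$. The index $s$ counts computation steps, which are distinct from time-slots.

*Lemma 1 (Accuracy and Locality):* For a concave problem,

$$F^*(\mathbf h)-F(\bar{\mathbf x}(\mathbf h);\mathbf h)\le\frac2S\sum_e n_e . \tag{8}$$

Moreover, $\bar{\mathbf x}_k(\mathbf h)$ depends only on those $h_u$ for which $\operatorname{dist}_{\mathbf n}(u,k)<S$.

*Proof:* See Appendix C. ■

*Lemma 2 (Cost of Old CSI):* Let $\tilde{\mathbf h}$ and $\mathbf h$ differ at $m$ nodes, each of degree at most $\Delta$. Let $\tilde{\mathbf x}$ and $\mathbf x$ be feasible for $\tilde{\mathbf h}$ and $\mathbf h$, respectively, and equal at all other nodes. Then

$$F^*(\mathbf h)-F(\mathbf x;\mathbf h)\le F^*(\tilde{\mathbf h})-F(\tilde{\mathbf x};\tilde{\mathbf h})+(2+4\Delta)m . \tag{9}$$

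*Proof:* Changing the state and the decision of one such node changes $F$ by at most $1+2\Delta$. Hence $F(\mathbf x;\mathbf h)\ge F(\tilde{\mathbf x};\tilde{\mathbf h})-(1+2\Delta)m$. Modifying a maximizer for $\mathbf h$ at the same nodes gives $F^*(\tilde{\mathbf h})\ge F^*(\mathbf h)-(1+2\Delta)m$. ■

### B. Choice of the Lags and of the CSI Ages

Both algorithms below assign an age $\tau_u$ to each node and work with the snapshot $\tilde h_u=h_u(t-\tau_u)$. All nodes thus use the same version of $h_u$, even those that know a newer one. Each node computes its own part of a plan $\tilde{\mathbf x}$ for $\tilde{\mathbf h}$. It follows the plan if $h_k(t)=\tilde h_k$, and otherwise takes any point of $\mathcal X_k(h_k(t))$.

- *Flow algorithm.* Let $\boldsymbol\ell$ solve (3). Set $n_e=\lfloor2S\ell_e\rfloor+1$ and $\tau_u=\max\{d(u,v):\operatorname{dist}_{\boldsymbol\ell}(u,v)<1/2\}$. The plan is $\bar{\mathbf x}(\tilde{\mathbf h})$, and each node simulates the part of (7) that it needs.
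- *Cut algorithm.* Let $\mathcal C$ solve (4), and set $\tau_u=\operatorname{ecc}_{\mathcal C}(u)$. On each component of $\mathcal G-\mathcal C$, the plan maximizes the terms of (1) that involve only that component, with a common rule for ties.

*Theorem 3 (Achievability):* Both algorithms are distributed in the sense of *Definition 1*. In every time-slot, the flow algorithm has loss at most $(4+8\Delta)\Phi+2L/S$ on every concave problem. The cut algorithm has loss at most $(2+4\Delta)\Psi$ on every problem that satisfies (A1).

*Proof:* Consider the flow algorithm. Since $n_e>2S\ell_e$, *Lemma 1* shows that node $k$ needs $\tilde h_u$ only if $\operatorname{dist}_{\boldsymbol\ell}(u,k)<1/2$. In that case $\tau_u\ge d(u,k)$, so $\tilde h_u$ is part of $\mathcal I_k(t)$.

By (A3), $\Pr\{h_u(t)\ne\tilde h_u\}\le\rho_u\tau_u$. Inequalities (8) and (9) therefore bound the loss by

$$4\sum_e\ell_e+\frac{2L}S+(2+4\Delta)\sum_u\rho_u\tau_u .$$

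For every $r<\tau_u$ we have $\operatorname{dist}_{\boldsymbol\ell}(u,\mathcal Y_{u,r})<1/2$. Hence

$$\tau_u\le2\sum_r\big[1-\operatorname{dist}_{\boldsymbol\ell}(u,\mathcal Y_{u,r})\big]^+ , \tag{10}$$

and the first bound follows from (3).

In the cut algorithm, each node knows the snapshot of its whole component. The omitted link terms lie in $[-2,0]$, so the plan is within $2|\mathcal C|$ of $F^*(\tilde{\mathbf h})$. Now apply (9) and (4). ■

*Remark 4 (Implementation):* The lengths and the cut depend only on $(\mathcal G,d,\boldsymbol\rho)$, so one design serves all utilities. In general, the algorithms forward CSI and compute locally. With all lags equal to one, however, (7) can be run directly by sending one vector over each link direction per step.

## V. Examples and Discussions

In this section, all degrees are at most $\Delta$, and hidden constants may depend on $\Delta$.

### A. The Value of Concavity

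*Corollary 1 (Flow–Cut Gap):* For all delays and switching rates, $\Lambda_{\rm con}\le\Lambda_{\rm gen}\le\mathcal O(\log K)\Lambda_{\rm con}$. If $\mathcal G$ is planar, then $\Lambda_{\rm gen}=\Theta(\Lambda_{\rm con})$.

*Proof:* We use the following known result. Suppose that nonnegative link lengths put each of a set of node pairs at distance at least one. Then all these pairs can be separated by deleting a number of links that is at most $\beta$ times the total length. Here $\beta=\mathcal O(\log K)$ in general [21], and $\beta=\mathcal O(1)$ for planar graphs [22], [23].

Let $\boldsymbol\ell$ solve (3). Apply the result to the lengths $2\boldsymbol\ell$ and to the pairs with $\operatorname{dist}_{\boldsymbol\ell}\ge1/2$. The resulting cut has $\operatorname{ecc}_{\mathcal C}(u)\le\tau_u$, with $\tau_u$ as in the flow algorithm. By (10), $\Psi\le2\max\{\beta,1\}\Phi$. *Theorems 1* and *2* finish the proof. ■

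### B. Tradeoff between Update Interval and Loss

From here on, let $\rho_k=\rho>0$ for all $k$, and let $d$ be $\overline T$ times the hop distance. Then $\Phi$ and $\Psi$ depend only on $\mathcal G$ and on the *normalized update interval* $\kappa=\rho\overline T$. We assume $\kappa\le1/2$ and write $H$ for the hop diameter.

The results also describe nodes that exchange messages once every $\overline T$ slots. In that case the delay over $j$ hops never exceeds $j\overline T$, and in at least half of the slots it is at least $j\lceil\overline T/2\rceil$. Our bounds hold slot by slot, so only the constants change.

*Corollary 2 (Order of Growth of the Loss):* Every network has $\Lambda_{\rm con}/K=\mathcal O(\min\{\kappa H,\sqrt\kappa\})$. If $\kappa KH\le1$, then both minimax losses per node are $\Theta(\kappa H)$. Table I gives their orders for all $\kappa\le1/2$ on three families. For tori and expanders, the constants also depend on the dimension and on the expansion, respectively.

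*Proof:* See Appendix D. ■

TABLE I
Order of the Minimax Loss per Node

| Network | Concave problems | General problems |
|---|---|---|
| Rings and tori of fixed dimension | $\min\{\kappa H,\sqrt\kappa\}$ | $\min\{\kappa H,\sqrt\kappa\}$ |
| Complete binary trees | $\kappa\min\{\log K,\log(1/\kappa)\}$ | $\kappa\min\{\log K,\log(1/\kappa)\}$ |
| Vertex-transitive expanders | $\min\{\kappa\log K,\sqrt\kappa\}$ | $\min\{\kappa\log K,1\}$ |

A law that is linear in the update interval, like that of [3], thus holds on each fixed network for slow enough fading. Its coefficient is of the order of the diameter. On a large ring or torus, the square-root law takes over.

The order $\sqrt\kappa$ needs only short messages. Run (7) with unit lags on a snapshot for $R$ exchanges, and use the output while the next run is in progress. By *Lemmas 1* and *2*, the loss per node is $\mathcal O(1/R+\kappa R)$. Now take $R=\lceil\kappa^{-1/2}\rceil$.

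### C. Validity of the Quasi-Static Assumption

A family of graphs is *hyperfinite* if, for every $\epsilon>0$, there is a number $m(\epsilon)$ with the following property. Each graph in the family can be split into components of at most $m(\epsilon)$ nodes by deleting at most $\epsilon K$ links.

*Corollary 3 (Slow Fading Limit):* Consider a family of connected graphs of degree at most $\Delta$, in the setting of Section V-B. As $\kappa\to0$, the ratio $\Lambda_{\rm con}/K$ tends to zero uniformly over the family. The ratio $\Lambda_{\rm gen}/K$ does so if and only if the family is hyperfinite.

*Proof:* The first claim follows from *Corollary 2*. For the second, *Theorem 2* lets us work with $\Psi$. A hyperfinite family has $\Psi/K\le\epsilon+\kappa m(\epsilon)$ for every $\epsilon$.

Conversely, suppose that $\Psi\le\epsilon K$ throughout the family for some $\kappa$. Delete an optimal cut. At most $\epsilon K$ nodes share their component with a node more than $1/\kappa$ hops away in $\mathcal G$. Delete the links of these nodes as well. At most $(1+\Delta)\epsilon K$ links have been removed. Every remaining component lies in a ball of radius $1/\kappa$, and so has bounded size. ■

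## VI. Conclusions

We have characterized the minimax loss of distributed NUM over independent Markov channels for every topology, delay metric and profile of switching rates. Up to factors that depend only on the degree of the fading nodes, the loss is a maximum flow for concave problems and a minimum cut for general ones. The optimal lengths and the optimal cut specify algorithms that attain these values.

The results are worst-case statements over normalized problems of arbitrary dimension, in which a switch may change the local data arbitrarily. Narrower classes, such as strongly concave problems or channels with small jumps, may have smaller loss. The model charges for signaling delay only, and the corresponding law for messages of limited length is not determined here.

## Appendix A
## Proof of the Lower Bound in *Theorem 1*

All channels are symmetric two-state channels. For a set $\mathcal U$ of nodes, let

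$$I_{\mathcal U}(v)=\sum_{u\in\mathcal U}\rho_ud(u,v),$$

and let $\pi_{\mathcal U}$ be the sum modulo two of $h_u(t)$ over $u\in\mathcal U$. Given $\mathcal I_v(t)$, the mean of $(-1)^{\pi_{\mathcal U}}$ has absolute value $\prod_{u\in\mathcal U}(1-2\rho_u)^{d(u,v)}\le e^{-2I_{\mathcal U}(v)}$. Since $|\gamma|+|\gamma-1|\ge1$, every real number $\gamma$ chosen by node $v$ satisfies

$$\mathbb E|\gamma-\pi_{\mathcal U}|\ge\tfrac12\big(1-e^{-2I_{\mathcal U}(v)}\big). \tag{11}$$

We first assume that $\Phi\ge1$.

*Step 1: Groups.* Fix a maximum flow, decomposed into simple paths. Give each node $u$ a weight equal to the total amount shipped by its commodities. The weights are at most $\Delta$, and they sum to $\Phi$.

Process a rooted spanning tree from the leaves upward. Node $u$ receives from each child a set of weight less than one, together with a subtree that contains the set and the child. It extends each subtree by the link to the child. It then merges these sets and $\{u\}$ one at a time, along with their subtrees. Whenever the merged weight reaches one, it closes a group and starts afresh. The remainder has weight less than one and is passed to the parent.

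This gives disjoint groups $\mathcal U_1,\dots,\mathcal U_N$ with weights in $[1,1+\Delta)$. They are contained in subtrees $\mathcal G_1,\dots,\mathcal G_N$ that share no link. The weight left at the root is less than one, so $N\ge1$ and

$$\Phi\le(1+\Delta)N+1\le3\Delta N . \tag{12}$$

*Step 2: Paths.* For each group $\mathcal U=\mathcal U_i$, we construct a random path that starts in $\mathcal U$ and ends at a node $v$ with $I_{\mathcal U}(v)\ge1/4$. If $\mathcal U$ contains such a node, we take the path of length zero at that node.

Otherwise, let $\rho(\mathcal U)=\sum_{u\in\mathcal U}\rho_u$. The commodities $(u,r)$ with $u\in\mathcal U$ and $(r+1)\rho(\mathcal U)\le1/2$ ship at most $1/2$ in total. The other commodities of the group therefore ship at least $1/2$. If one of their paths leads from $u$ to $v$, the triangle inequality gives

$$I_{\mathcal U}(v)\ge\rho(\mathcal U)d(u,v)-I_{\mathcal U}(u)>\tfrac12-\tfrac14 .$$

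We choose among these paths with probability proportional to their flow.

By the capacity constraints, the expected number of groups whose path uses a given link is at most two. Draw $M=\lceil2\ln(2L)\rceil$ independent paths for every group. By the Chernoff bound, a given link lies on more than $4M$ of them with probability at most $e^{-2M/3}<1/L$. We fix an outcome in which no link does.

*Step 3: The problem.* All utilities are zero and all variables lie in $[0,1]$. Root each tree $\mathcal G_i$. A node $k$ of $\mathcal G_i$ holds a partial parity $\alpha_{i,k}$, a copy of $\alpha_{i,j}$ for each child $j$, and a total parity $\beta_{i,k}$. A node $k$ on a sampled path $P$ holds a rate $\gamma_{P,k}$. The local constraints are as follows.

- The vector formed by $\alpha_{i,k}$ and the copies lies in a parity polytope. This is the convex hull of the binary vectors in which $\alpha_{i,k}$ is the sum modulo two of the copies, with $h_k$ added if $k\in\mathcal U_i$.
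- At the root $k$ of $\mathcal G_i$, $\beta_{i,k}=\alpha_{i,k}$.
- At the first node $k$ of a path $P$ of group $i$, $\gamma_{P,k}=\beta_{i,k}$.

A link of $\mathcal G_i$ requires that the child's $\alpha$ equal the parent's copy of it, and that the two $\beta$ variables agree. A link of $P$ requires that the two $\gamma_P$ variables agree. Denote the absolute disagreements on link $e$ by $\delta^\alpha_e$, $\delta^\beta_e$ and $\delta^P_e$, and set those that do not occur to zero.

The matrices $\mathbf B_{k,e}$ select these variables, with the factor $1/2$ for $\alpha$ and $\beta$ and the factor $1/(4\sqrt M)$ for each $\gamma_P$. Then $\|\mathbf B_{k,e}\mathbf x_k\|^2\le3/4$, so (A1) and (A2) hold. The true parities satisfy all constraints, and hence $F^*=0$. By the Cauchy–Schwarz inequality,

$$\delta^\alpha_e+\delta^\beta_e+\frac1M\sum_P\delta^P_e\le\sqrt{4+4+64}\,\|\mathbf g_e(\mathbf x)\|\le9\|\mathbf g_e(\mathbf x)\| . \tag{13}$$

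*Step 4: The loss.* The *error* of a variable is its distance from the true binary value. In a parity polytope, the error of $\alpha_{i,k}$ is at most the sum of the errors of the copies. Indeed, this holds at the vertices, and each error is an affine function on the unit cube.

Apply this inequality from the leaves of $\mathcal G_i$ to its root. Then follow the $\beta$ variables to the first node of a path $P$ of the group, and the $\gamma_P$ variables to its last node $v$. We obtain

$$|\gamma_{P,v}-\pi_{\mathcal U_i}|\le\sum_{e\in\mathcal G_i}(\delta^\alpha_e+\delta^\beta_e)+\sum_{e\in P}\delta^P_e .$$

Average over the $M$ paths of the group, and sum over the groups. The trees share no link, so (11) and (13) give

$$9\sum_e\mathbb E\|\mathbf g_e(\mathbf x(t))\|\ge\frac N2\big(1-e^{-1/2}\big).$$

The loss is therefore at least $N/46$. By (12), this is at least $\Phi/(140\Delta)$.

*Step 5: The case $\Phi<1$.* Choose $v,v'$ with $d(v,v')=D$. Then

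$$\Phi\le D\sum_u\rho_u\le I_{\mathcal K}(v)+I_{\mathcal K}(v'),$$

so we may assume that $I_{\mathcal K}(v)\ge\Phi/2$. Repeat Steps 3 and 4 with the single group $\mathcal K$, a spanning tree, and paths of length zero at $v$. The loss is at least $(1-e^{-\Phi})/18\ge\Phi/29$. ■

## Appendix B
## Proof of the Lower Bound in *Theorem 2*

We may assume $D\ge1$, since otherwise $\Psi=0$. The proof uses a dual certificate for $\Psi$ and a way of searching for connected sets with a small boundary.

Let $\operatorname{diam}A=\max_{u,v\in A}d(u,v)$. For $0\le r<D$, we say that $A$ *serves* the pair $(u,r)$ if $u\in A$ and $\operatorname{diam}A\le2r$.

*Lemma 3 (Dual Weights):* There are weights $0\le w_{u,r}\le\rho_u$ with total $W\ge\Psi/4$ such that, for every nonempty $A\subseteq\mathcal K$, the pairs served by $A$ have total weight at most $|\partial A|$.

*Proof:* By linear programming duality, the largest possible $W$ is the minimum of

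$$\sum_A|\partial A|\,\xi_A+\sum_{u,r}\rho_u\zeta_{u,r}\quad\text{subject to}\quad\zeta_{u,r}+\sum_{A\text{ serves }(u,r)}\xi_A\ge1,\quad\xi,\zeta\ge0 .$$

We round an optimal solution to a cut. Since $\partial\mathcal K=\emptyset$, we may take $\xi_{\mathcal K}\ge1$. List the sets by nondecreasing diameter, with $\mathcal K$ last. For each node $u$, scan the sequence $\xi_A\mathbf 1\{u\in A\}$ and collect its first half unit of mass. Doubling the collected masses gives a probability distribution $\nu_u$ on the sets that contain $u$.

Raising one entry of a scanned sequence by $\epsilon$ raises the mass collected from that entry by at most $\epsilon$. It lowers the mass collected from later entries by the same total. Hence every link $e=\{u,v\}$ satisfies

$$\|\nu_u-\nu_v\|_1\le4\sum_{A:\,e\in\partial A}\xi_A .$$

As in [17], draw independent pairs $(A,\eta)$, with $A$ uniform over the sets and $\eta$ uniform on $[0,1]$. Label $u$ by the first $A$ for which $\eta<\nu_u(A)$. The first pair accepted by $u$ or $v$ is rejected by the other with probability at most $\|\nu_u-\nu_v\|_1$. Let $\mathcal C$ consist of the links whose ends receive different labels. Then $\mathbb E|\mathcal C|\le4\sum_A|\partial A|\xi_A$.

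If $u$ has the label $A$, then its component lies in $A$. For each $r$ with $2r<\operatorname{diam}A$, all sets that serve $(u,r)$ precede $A$ in the list. Their mass is thus below $1/2$, and so $\zeta_{u,r}>1/2$. Therefore

$$\operatorname{ecc}_{\mathcal C}(u)\le\operatorname{diam}A\le4\sum_r\zeta_{u,r}.$$

By (4), $\Psi\le4W$. ■

In the next lemma, a *search* is a deterministic procedure that runs on an unknown set $\mathcal T\subseteq\mathcal K$. It inspects distinct nodes one at a time and learns only whether each belongs to $\mathcal T$. An inspected member of $\mathcal T$ is a *hit*.

*Lemma 4 (Guided Search):* For every node $v$ and integer $m\ge1$, there are at most $8^m$ searches with the following properties.

1. On every input, each search makes at most $3m$ hits.
2. If $A$ is connected, $v\in A$, $|\partial A|\le m$ and $A\cap\mathcal T=\emptyset$, then one of the searches inspects all of $A$.

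*Proof:* Each search is specified by $2m+1$ advice bits. It maintains a node set $\mathcal S$, the set $\mathcal Z$ of hits, and a set $\mathcal F$ of deleted links. Initially $\mathcal S=\{v\}$ and $\mathcal Z=\mathcal F=\emptyset$. Define

$$c(X)=|\partial X\setminus\mathcal F|,\qquad \lambda(U)=\min\{c(X):U\subseteq X\subseteq\mathcal K\setminus\mathcal Z\},$$

with $\lambda(U)=\infty$ if $U$ meets $\mathcal Z$. The function $c$ is submodular. When $\lambda(U)$ is finite, there is therefore a minimizer $R(U)$ contained in all others. A hit inside $R(U)$ strictly increases $\lambda(U)$.

To *probe* $U$, inspect the uninspected nodes of $R(U)$ and stop at the first hit. If there is no hit, replace $\mathcal S$ by $R(U)$. The search repeats the following round, making all choices in a fixed order.

- (a) Probe $\mathcal S$. If there is a hit, end the round.
- (b) Now all of $\mathcal S$ has been inspected and $c(\mathcal S)=\lambda(\mathcal S)$. If $c(\mathcal S)=0$, halt. Otherwise choose $e\in\partial\mathcal S\setminus\mathcal F$, and let $u$ be its end outside $\mathcal S$. If $\lambda(\mathcal S\cup\{u\})=\lambda(\mathcal S)$, probe $\mathcal S\cup\{u\}$, and end the round if this probe has no hit.
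- (c) Now $\lambda(\mathcal S\cup\{u\})>\lambda(\mathcal S)$, because a hit in (b) raises the left side and leaves $\lambda(\mathcal S)=c(\mathcal S)$ unchanged. Read an advice bit, and accordingly add $u$ to $\mathcal S$ or add $e$ to $\mathcal F$.

The search also halts if $\omega=2|\mathcal F|+\lambda(\mathcal S)$ exceeds $2m$ at the end of a round.

The potential $\omega$ starts at zero. A probe without a hit leaves it unchanged. A hit in (a) raises it, and so does either action in (c), since deleting a link lowers $\lambda$ by at most one. Each round contains at most one hit and reads at most one bit. If it does either, it raises $\omega$. Every other completed round enlarges $\mathcal S$. The search thus terminates after at most $2m+1\le3m$ hits and $2m+1$ bits. There are $2^{2m+1}\le8^m$ searches.

For the second property, we choose the advice so as to maintain a set $A^*$ with

$$A\cup\mathcal S\subseteq A^*,\qquad A^*\cap\mathcal T=\emptyset,\qquad c(A^*)\le m-|\mathcal F| .$$

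Initially $A^*=A$. Suppose that a probe replaces $\mathcal S$ by $R$. Then $R$ avoids $\mathcal T$, and $c(R)=\lambda(\mathcal S)\le c(A^*\cap R)$. Submodularity gives $c(A^*\cup R)\le c(A^*)$, so we replace $A^*$ by $A^*\cup R$. In (c), we advise adding $u$ if $u\in A^*$. Otherwise we advise deleting $e$, which lowers $c(A^*)$ by one.

With this advice, $\omega\le2|\mathcal F|+c(A^*)\le m+|\mathcal F|\le2m$ throughout. The search therefore halts in (b), with $\partial\mathcal S\subseteq\mathcal F$. No deleted link has both ends in $A$. Since $A$ is connected and contains $v$, it lies in the inspected set $\mathcal S$. ■

*Step 1: The problem.* All channels are symmetric two-state channels, and all utilities are zero. Node $k$ selects a word in $\{0,1\}^{\mathcal K}$ whose $k$-th bit is $h_k$. Its decision $\mathbf x_k$ is the standard basis vector indexed by that word, and $\mathbf B_{k,e}=\mathbf I$. All nodes may select the word $\mathbf h$, so $F^*=0$.

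Fix an algorithm and a time-slot $t$. Let $C$ be the number of links whose ends select different words. The loss is $\sqrt2\,\mathbb EC$. Call the components of the remaining links *clusters*. The sizes of their boundaries sum to $2C$.

Let $\mathcal T_y$ be the set of positions in which the word of node $y$ differs from $\mathbf h(t)$. Every node has its own bit right, so the cluster of $y$ avoids $\mathcal T_y$. Given $\mathcal I_y(t)$, the events $\{u\in\mathcal T_y\}$ are independent, with probabilities at least

$$q_y(u)=\tfrac12\big(1-(1-2\rho_u)^{d(u,y)}\big)\ge\tfrac25\min\{1,\rho_ud(u,y)\}.$$

Write $q_y(A)=\sum_{u\in A}q_y(u)$ and $p_r(A)=\sum_{u\in A}\min\{1,(r+1)\rho_u\}$. By the triangle inequality,

$$\max\{q_v(A),q_y(A)\}\ge p_r(A)/5\qquad\text{whenever }d(v,y)>r. \tag{14}$$

Take the weights of *Lemma 3*. The set $\{u\}$ serves all pairs $(u,r)$, and $w_{u,r}=0$ if $\rho_u=0$. Hence $\sum_rw_{u,r}\le\Delta$ for every $u$, and

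$$\sum_{u\in A}\sum_{r'\le r}w_{u,r'}\le\Delta\,p_r(A). \tag{15}$$

*Step 2: Lucky pairs.* Call $(v,r)$ *lucky* if the cluster $A$ of $v$ differs from $\mathcal K$, meets $\mathcal Y_{v,r}$, and satisfies $p_r(A)\ge90|\partial A|$. We claim that each pair is lucky with probability at most $1/2$.

Fix $(v,r)$ and $m\ge1$, and write $\mathcal Y=\mathcal Y_{v,r}$. Let $\mathcal H_m$ be the set of all hits made by the searches of *Lemma 4* on the input $\mathcal Y$. This set is deterministic and has at most $3m8^m$ members.

Every connected $A\ni v$ that meets $\mathcal Y$ and has $|\partial A|\le m$ also meets $\mathcal H_m$. To see this, take a search that inspects all of $A$ on the input $\mathcal Y\setminus A$. Until it first inspects a node of $\mathcal Y\cap A$, it receives the same answers as on the input $\mathcal Y$. That node therefore belongs to $\mathcal H_m$.

Now suppose that $(v,r)$ is lucky with $|\partial A|=m$. By (14), some node $y\in A\cap(\mathcal H_m\cup\{v\})$ has $q_y(A)\ge18m$. Since $A$ avoids $\mathcal T_y$, one of the searches, run on $\mathcal T_y$, inspects a set of $q_y$-weight at least $18m$.

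Fix a node $y$ and a search, and condition on $\mathcal I_y(t)$. Let $Q$ be the $q_y$-weight inspected so far, and let $Z$ be the number of hits so far. Since $1-q/2\le e^{-q/2}$, the process $e^{Q/2}2^{-Z}$ is a supermartingale that starts at one. We always have $Z\le3m$, so the final weight satisfies

$$\Pr\{Q\ge18m\}\le8^me^{-9m}.$$

There are at most $3m8^m+1\le32^m$ choices of $y$ and at most $8^m$ searches. The probability that $(v,r)$ is lucky is thus at most

$$\sum_{m\ge1}(2048e^{-9})^m\le\sum_{m\ge1}3^{-m}=\tfrac12 .$$

*Step 3: The loss.* Consider a cluster $A\ne\mathcal K$ and the pairs $(u,r)$ with $u\in A$ that are not lucky. If $A$ misses $\mathcal Y_{u,r}$, then $A$ serves $(u,r)$. Such pairs have total weight at most $|\partial A|$. Among the remaining pairs, if there are any, take one with the largest $r$. It is not lucky, so $p_r(A)<90|\partial A|$. By (15), the remaining pairs have total weight at most $90\Delta|\partial A|$.

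Summing over the clusters gives

$$W\,\mathbf 1\{C>0\}\le182\Delta\,C+\sum_{(v,r)\text{ lucky}}w_{v,r}.$$

Let $\theta=\Pr\{C>0\}$. If $\theta\ge3/4$, taking expectations yields $W\le728\Delta\,\mathbb EC$.

Suppose instead that $\theta<3/4$. The event $C=0$ forces $\mathcal T_y=\emptyset$ for every $y$. Hence $1-\theta\le e^{-q_y(\mathcal K)}$, and so $q_y(\mathcal K)\le-\ln(1-\theta)\le2\theta$. Apply (14) and (15) with $A=\mathcal K$, $r=D-1$ and two nodes at delay $D$. This gives $W\le10\Delta\theta\le10\Delta\,\mathbb EC$.

In both cases, $\Psi\le4W\le3000\Delta\,\mathbb EC$. ■

## Appendix C
## Proof of *Lemma 1*

We omit $\mathbf h$ and write $f(\mathbf x)=\sum_kf_k(\mathbf x_k)$. Let $\mathbf x^*$ maximize $F$, and let $\boldsymbol\mu_e$ be arbitrary vectors of norm at most one. For each link end $(k,e)$, define

$$\mathbf z^*=\mathbf B_{k,e}\mathbf x_k^*,\qquad \mathbf a^*=\mathbf z^*-\sigma_{k,e}\boldsymbol\mu_e,\qquad \mathbf b^*=\mathbf z^*+\sigma_{k,e}\boldsymbol\mu_e .$$

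The indices $(k,e)$ are suppressed below where they are clear.

*Node update.* Let $\mathbf z=\mathbf B_{k,e}\mathbf x_k[s]$ and $\mathbf p=\mathbf z-\mathbf a(s)$. Then $\mathbf a(s)=\mathbf z-\mathbf p$ and $\mathbf b(s)=\mathbf z+\mathbf p$, so

$$\tfrac14\big(\|\mathbf a(s)-\mathbf a^*\|^2-\|\mathbf b(s)-\mathbf b^*\|^2\big)=\langle\mathbf p-\sigma\boldsymbol\mu_e,\mathbf z^*-\mathbf z\rangle .$$

By concavity, the optimality condition in (7) gives $f_k(\mathbf x_k^*)-f_k(\mathbf x_k[s])\le\sum_{e\ni k}\langle\mathbf p,\mathbf z^*-\mathbf z\rangle$. Summing over all link ends, we get

$$\tfrac14\sum_{k,e}\big(\|\mathbf a(s)-\mathbf a^*\|^2-\|\mathbf b(s)-\mathbf b^*\|^2\big)\ge f(\mathbf x^*)-f(\mathbf x[s])+\sum_e\langle\boldsymbol\mu_e,\mathbf g_e(\mathbf x[s])-\mathbf g_e(\mathbf x^*)\rangle . \tag{16}$$

*Link update.* Write $\boldsymbol\lambda=\boldsymbol\lambda_e(s)$ and $\mathbf w=\mathbf b(s)-\sigma\boldsymbol\lambda$. Then $\mathbf b(s)=\mathbf w+\sigma\boldsymbol\lambda$ and $\mathbf a(s+n_e)=\mathbf w-\sigma\boldsymbol\lambda$. The vector $\sum_{k\in e}\sigma\mathbf w$ is twice the difference between the argument of $\Pi$ and its projection $\boldsymbol\lambda$. Its inner product with $\boldsymbol\lambda-\boldsymbol\mu_e$ is therefore nonnegative. It follows that

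$$\begin{aligned}
\tfrac14\sum_{k\in e}\big(\|\mathbf b(s)-\mathbf b^*\|^2-\|\mathbf a(s+n_e)-\mathbf a^*\|^2\big)&=\Big\langle\sum_{k\in e}\sigma\mathbf w-\mathbf g_e(\mathbf x^*),\ \boldsymbol\lambda-\boldsymbol\mu_e\Big\rangle\\
&\ge\langle\boldsymbol\mu_e,\mathbf g_e(\mathbf x^*)\rangle-\|\mathbf g_e(\mathbf x^*)\| .
\end{aligned} \tag{17}$$

*Summation.* Adding (17), for all links, to (16) gives

$$F^*-f(\mathbf x[s])+\sum_e\langle\boldsymbol\mu_e,\mathbf g_e(\mathbf x[s])\rangle\le\tfrac14\sum_{k,e}\big(\|\mathbf a(s)-\mathbf a^*\|^2-\|\mathbf a(s+n_e)-\mathbf a^*\|^2\big).$$

Sum over $s=1,\dots,S$. At each link end, the only positive terms that survive have $s\le n_e$, and each equals $\|\mathbf a^*\|^2\le4$. The right side thus sums to at most $2\sum_en_e$. Divide by $S$ and use the concavity of $f$. The iterates do not depend on $\boldsymbol\mu$, so we may choose it to satisfy $\langle\boldsymbol\mu_e,\mathbf g_e(\bar{\mathbf x})\rangle=\|\mathbf g_e(\bar{\mathbf x})\|$. This proves (8).

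*Locality.* The vector $\mathbf a_{k,e}(s)$ is either zero or a function of the two vectors $\mathbf b(s-n_e)$ on link $e$. By induction on $s$, the vectors $\mathbf x_k[s]$ and $\mathbf b_{k,e}(s)$ depend only on the nodes $u$ with $\operatorname{dist}_{\mathbf n}(u,k)\le s-1$. ■

## Appendix D
## Proof of *Corollary 2*

By *Theorems 1* and *2*, it suffices to estimate $\Phi\le\Psi$. After merging commodities, each node may ship $\kappa$ units to hop distance at least $j$, for every $j\ge1$.

*All networks.* The empty cut gives $\Psi\le\kappa KH$. The lengths $\ell_e=1/R$ give $\Phi\le L/R+\kappa KR/2$, and optimizing $R$ yields $\Phi\le\sqrt{2\kappa KL}$. If $\kappa KH\le1$, all commodities with a nonempty destination set can be shipped in full, since their total is at most one. Every node has a node at least $H/2$ hops away, so $\Phi\ge\kappa KH/2$.

*Vertex-transitive networks.* Let $R=\min\{H,\lfloor(2\kappa)^{-1/2}\rfloor\}$. For $j=1,\dots,R$, let every node ship $\kappa$ units along a shortest path of $j$ hops. Average this flow over the automorphisms of $\mathcal G$. Each node is then visited by $\kappa\sum_{j\le R}(j+1)\le2\kappa R^2\le1$ units, so the flow is feasible. Hence $\Phi\ge\kappa KR$, which matches the upper bound above.

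*Tori.* A torus is vertex-transitive. Cutting it into boxes of side $\Theta(\kappa^{-1/2})$, and leaving shorter dimensions uncut, gives $\Psi=\mathcal O(K\sqrt\kappa)$.

*Expanders.* Here $H=\Theta(\log K)$, and cutting all links gives $\Psi\le L$. If every component of $\mathcal G-\mathcal C$ has at most $K/2$ nodes, then $|\mathcal C|=\Omega(K)$ by expansion. Otherwise some component has more than $K/2$ nodes. Since degrees are bounded, each of these nodes is $\Omega(\log K)$ hops away from another one. Thus $\Psi=\Theta(K\min\{\kappa\log K,1\})$.

*Complete binary trees.* Let $R$ be the smaller of the depth and $\lfloor\log_2(1/\kappa)\rfloor$. Let every leaf ship $\kappa$ units to each of its $R$ nearest ancestors. For $i<R$, a link between heights $i$ and $i+1$ carries $\kappa2^i(R-i)\le\kappa2^R\le1$ units. Hence $\Phi\ge\kappa KR/2$. Cutting all links above height $R$ removes $\mathcal O(\kappa K)$ links and leaves components of hop diameter at most $2R$. Hence $\Psi=\mathcal O(\kappa KR)$. ■
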